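# Bregman Ball Containment by Linear Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem behind Cayton's algorithm for Bregman range search. The theorem concerns a Bregman ball lying in the relative interior of the domain and a query distinct from its center. It says that, in gradient coordinates, the point of the ball farthest from the query lies on the ray from the query through the center. The original proof uses Lagrange duality and a growth estimate based on the Hessian of the convex conjugate. We show instead that the farthest point is simply the maximizer of a linear function over the ball. The argument is first-order and removes the Hessian hypothesis: the base function need only be lower semicontinuous, strictly convex, and differentiable on the relative interior of its domain. We also give a short proof of the companion result on intersecting balls.

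## 1 Introduction

A range query asks for the database points whose dissimilarity to a query is below a threshold. Tree-based methods answer it by accepting or discarding whole groups of points at once. For a Bregman divergence $d_f$, Cayton [4] showed that both decisions reduce to one-dimensional searches, even though no triangle inequality is available.

Accepting a group is the harder decision, since it requires maximizing the convex function $d_f(\cdot,q)$ over a Bregman ball with center $\mu$. The main theorem of [4], Claim 1 there, locates the maximizer. Its proof forms the Lagrangian, classifies the stationary points by a second-derivative test, and reparametrizes them as a curve. It then differentiates the divergence along this curve, and uses an assumed lower bound on the Hessian of the conjugate to argue that the curve reaches the surface of the ball. Weak duality shows that the crossing point is optimal.

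The present proof needs none of these steps. The function $d_f(\cdot,q)$ is the sum of $d_f(\cdot,\mu)$ and an affine function. The affine term is largest somewhere on the surface of the ball, and the other term is largest *everywhere* on the surface. So only the affine term matters. At its maximizer, its gradient points along the outward normal, and this is the assertion of the theorem.

We keep the hypothesis that the ball stays away from the boundary of the domain, and we drop the Hessian hypothesis. Existence and uniqueness of the maximizer come out of the same argument. For completeness we also reprove Claim 2 of [4], which underlies the decision to discard a group.

## 2 Background

In this section we fix the setting and describe related work. The divergences below go back to Bregman [2].

**Definition 1.** *Let $f:\mathbb{R}^D\to\mathbb{R}\cup\{+\infty\}$ be lower semicontinuous, strictly convex on its convex domain $C$, and differentiable on $U\equiv\operatorname{relint}(C)$. For $y\in U$, set*

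$$d_f(x,y)\equiv f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

*The Bregman ball with center $\mu\in U$ and radius $R\ge0$ is $B_f(\mu,R)\equiv\{x\mid d_f(x,\mu)\le R\}$.*

Every strictly convex, differentiable $f:\mathbb{R}^D\to\mathbb{R}$ qualifies, as do the base functions of the KL and Itakura-Saito divergences.¹ If $C$ is lower-dimensional, as the probability simplex is, we take its affine hull as the ambient space and compute gradients there. Thus $U$ is open. Following [4], we write $x'\equiv\nabla f(x)$.

The function $d_f(\cdot,\mu)$ is strictly convex, has gradient $x'-\mu'$ at $x\in U$, and is positive except at $\mu$, where it vanishes. Two elementary facts follow.

- *Distinct points of $U$ have distinct gradients*, because $\langle x'-y',x-y\rangle=d_f(x,y)+d_f(y,x)$.
- *Balls are compact.* They are closed by lower semicontinuity. On a Euclidean sphere of small radius $\varepsilon$ about $\mu$, the function $d_f(\cdot,\mu)$ has a minimum $m>0$. Convexity gives $d_f(x,\mu)\ge m\|x-\mu\|/\varepsilon$ outside this sphere, so balls are bounded.

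The ingredients of our argument are known. That two divergences differ by an affine function is the three-point identity of Chen and Teboulle [6]. It is also the reason for the hyperplane bisectors in the Bregman Voronoi diagrams of Nielsen *et al.* [11]; see [10] for a recent development of that geometry. The closest precedent in method comes from the trust-region subproblem. There one adds a multiple of the constraint to a non-convex quadratic objective and checks that the resulting convex problem has a solution on the sphere; see Fortin and Wolkowicz [7] and Ho-Nguyen and Kılınç-Karzan [8, Section 2.1]. Our contribution is to apply this device to Bregman balls, where it leaves a linear objective.

Several other papers treat neighboring questions. Bauschke *et al.* [1] characterize Bregman farthest points in general compact sets. Nielsen *et al.* [13] develop vantage point trees, which require an intersection test for balls, and Pham and Wagner [14] prove pruning rules for Kd-trees. The proof in [4] is the only earlier proof of the containment theorem that we know of.²

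## 3 Pruning in BB-trees

We briefly recall where the two claims are used. A Bregman ball tree (BB-tree) [3] partitions the database recursively and stores, at each node, a ball $B_x\equiv B_f(\mu_x,R_x)$ enclosing that node's points. The search algorithm of [4] compares $B_x$ with the query ball $B_q\equiv B_f(\mu_q,R_q)$. It reports all of the node's points if $B_x\subset B_q$ and none of them if $B_x\cap B_q=\emptyset$. Otherwise it descends to the children or, at a leaf, checks the points one by one.

## 4 Comparison of two balls

We treat containment first and intersection second. The claims are numbered as in [4].

### 4.1 Containment

The ball $B_f(\mu,R)$ lies in $B_f(q,R_q)$ exactly when the value of the program

$$\max_x\ d_f(x,q)\quad\text{subject to: } d_f(x,\mu)\le R \tag{maxP}$$

is at most $R_q$. We set aside the degenerate cases $R=0$ and $q=\mu$.³

**Claim 1.** *Let $\mu,q\in U$ be distinct, let $R>0$, and suppose that $B\equiv B_f(\mu,R)\subset U$. Then (maxP) has a unique solution $x_p$. It satisfies $d_f(x_p,\mu)=R$ and*

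$$x_p'=\theta\mu'+(1-\theta)q'\quad\text{for some }\theta>1 .$$

*Proof.* Put $v\equiv\mu'-q'\neq0$. Expanding the definition gives

$$d_f(x,q)=d_f(x,\mu)+\langle v,x-\mu\rangle+d_f(\mu,q). \tag{1}$$

Let $p$ be any maximizer of $\langle v,\cdot\rangle$ on the compact set $B\subset U$. Then $d_f(p,\mu)=R$, since otherwise a small step along $v$ would stay in $B$. There is only one such maximizer, since the midpoint of two would be a maximizer with $d_f(\cdot,\mu)<R$. So $p$ maximizes every term on the right of (1) over $B$, and it alone maximizes the middle term. Hence $p$ is the unique solution of (maxP).

The gradient of $d_f(\cdot,\mu)$ at $p$ is $a\equiv p'-\mu'$, which is nonzero because $p\ne\mu$. If $a$ were not a positive multiple of $v$, then by the strict Cauchy-Schwarz inequality the vector $u\equiv v/\|v\|-a/\|a\|$ would satisfy

$$\langle a,u\rangle<0<\langle v,u\rangle .$$

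A small step from $p$ along $u$ would then stay in $B$ and increase $\langle v,\cdot\rangle$, which is impossible. Thus $p'-\mu'=t(\mu'-q')$ for some $t>0$, and we take $\theta=1+t$. $\square$

This proves the main theorem of [4], which asserts $\theta\ge0$ under the further assumption that $\|\nabla^2f^*(x')\|$ has a positive lower bound for $x\in B$. Here $f^*(y)\equiv\sup_x\{\langle x,y\rangle-f(x)\}$ is the convex conjugate. Dropping the assumption does enlarge the scope. For example, if $f(x)=\sum_i|x_i|^{3/2}$, then $\nabla^2f^*(0)=0$, so the assumption fails for every ball containing the origin.

The conjugate played no part in the proof, but it is needed to write down the line search of [4]. We use the following textbook facts [15, Theorems 23.5, 25.5, 26.1 and 26.3].

**Theorem 1** (Gradient of the conjugate). *Let $f$ be as in Definition 1, and let $Y$ be the interior of the convex set $\operatorname{dom}f^*$. The function $f-\langle\cdot,y\rangle$ attains its minimum if and only if $y\in Y$. The minimizer is then unique and equals $\nabla f^*(y)$, and $\nabla f^*$ is continuous on $Y$.*

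In particular, for $x\in U$ we have $x'\in Y$, and $\nabla f^*(y)=x$ holds exactly when $y=x'$. Define $x_\theta\equiv\nabla f^*(\theta\mu'+(1-\theta)q')$ whenever the argument lies in $Y$.

**Corollary 1.** *Under the hypotheses of Claim 1, the equation $d_f(x_\theta,\mu)=R$ has exactly one root $\theta^*>1$, and $x_{\theta^*}=x_p$.*

*Proof.* Claim 1 supplies a root. Let $\theta>1$ be any root. Then $x_\theta\in B\subset U$, so $x_\theta'-\mu'=(\theta-1)v$. By convexity, every $x\in B$ satisfies

$$0\ \ge\ d_f(x,\mu)-d_f(x_\theta,\mu)\ \ge\ (\theta-1)\langle v,x-x_\theta\rangle .$$

So $x_\theta$ maximizes $\langle v,\cdot\rangle$ on $B$ and therefore equals $x_p$. Since $v\ne0$, the equation $x_p'-\mu'=(\theta-1)v$ determines $\theta$. $\square$

This justifies the containment test of [4]: find $\theta^*$ and check whether $d_f(x_{\theta^*},q)\le R_q$.

### 4.2 Non-empty intersection

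In this section the balls may touch the boundary of $C$. By Theorem 1, the *dual curve*

$$w_\theta\equiv\nabla f^*\big(\theta\mu_x'+(1-\theta)\mu_q'\big),\qquad\theta\in[0,1],$$

is a continuous path from $\mu_q$ to $\mu_x$. In [4], the next claim is derived from the Bregman Pythagorean theorem and a result of [3] about projections onto balls. We use instead the familiar description of $w_\theta$ as a weighted centroid [12], together with a connectedness argument of the kind found in proofs of minimax theorems, *e.g.* [9].

**Claim 2.** *If $B_x\cap B_q\neq\emptyset$, then $w_\theta\in B_x\cap B_q$ for some $\theta\in[0,1]$.*

*Proof.* On $C$, the function

$$F_\theta(w)\equiv\theta\,\big(d_f(w,\mu_x)-R_x\big)+(1-\theta)\big(d_f(w,\mu_q)-R_q\big)$$

differs by a constant from $f(w)-\langle w,\theta\mu_x'+(1-\theta)\mu_q'\rangle$, so $w_\theta$ minimizes it. Taking $z\in B_x\cap B_q$, we get $F_\theta(w_\theta)\le F_\theta(z)\le0$. Hence each $w_\theta$ lies in at least one of the balls.

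The closed sets $\{\theta\mid w_\theta\in B_q\}$ and $\{\theta\mid w_\theta\in B_x\}$ therefore cover $[0,1]$. The first contains $0$ and the second contains $1$. Since $[0,1]$ is connected, they meet. $\square$

The test used in [4] takes the minimizer $w$ of $d_f(\cdot,\mu_x)$ over $B_q$ and checks whether $w\in B_x$. This criterion can be verified directly: if $z$ lies in both balls, then $d_f(w,\mu_x)\le d_f(z,\mu_x)\le R_x$.

## 5 Conclusion

For a Bregman ball in the relative interior of the domain and a query other than its center, we showed that the farthest point is the maximizer of the linear function $\langle\mu'-q',\cdot\rangle$. Cayton's containment theorem follows from the first-order condition for this linear problem, with no duality and no second derivatives. The reduction also explains why the non-convex program (maxP) is tractable: it has the same solution as a convex program over the same ball.

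## Footnotes

¹ Lower semicontinuity is automatic for the real-valued $f$ of [4, Definition 1]. On a restricted domain, it is what makes the hypothesis $B\subset\operatorname{relint}(C)$ mean that the ball avoids the boundary, and Claim 1 uses it only to know that $B$ is closed. Some such convention is necessary. Take $f(x)=x^2/2$ on $C=(-1,\infty)$, with $\mu=0$, $R=2$ and $q=1/4$. The ball is $(-1,2]$ and the farthest point is $2$, which corresponds to $\theta=-7$.

² Cayton's thesis [5] also treats Bregman range search. We have not consulted it.

³ If $R=0$, then $x_p=\mu$, and the conclusion of [4] holds with $\theta=1$. If $q=\mu$ and $R>0$, then every point with $d_f(x,\mu)=R$ is optimal, while the ray collapses to $\{\mu'\}$. This case is tacitly excluded in [4], whose proof needs $\|\mu'-q'\|>0$. For a ball inside $U$, containment then amounts to $R\le R_q$.

## References

[1] Heinz H. Bauschke, Xianfu Wang, Jane Ye, and Xiaoming Yuan. Bregman distances and Klee sets. *Journal of Approximation Theory*, 2009. arXiv:0802.2322.

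[2] L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

[3] Lawrence Cayton. Fast nearest neighbor retrieval for Bregman divergences. In *Proceedings of the International Conference on Machine Learning*, 2008.

[4] Lawrence Cayton. Efficient Bregman range search. In *Advances in Neural Information Processing Systems*, 2009.

[5] Lawrence Cayton. *Bregman Proximity Search*. PhD thesis, University of California, San Diego, 2009.

[6] Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

[7] Charles Fortin and Henry Wolkowicz. The trust region subproblem and semidefinite programming. *Optimization Methods and Software*, 19(1):41–67, 2004.

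[8] Nam Ho-Nguyen and Fatma Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM Journal on Optimization*, 2017. arXiv:1603.03366.

[9] Hidetoshi Komiya. Elementary proof for Sion's minimax theorem. *Kodai Mathematical Journal*, 11(1):5–7, 1988.

[10] Frank Nielsen. Bregman power divergences. arXiv:2607.24197, 2026.

[11] Frank Nielsen, Jean-Daniel Boissonnat, and Richard Nock. Bregman Voronoi diagrams: properties, algorithms and applications. arXiv:0709.2196, 2007.

[12] Frank Nielsen and Richard Nock. Sided and symmetrized Bregman centroids. *IEEE Transactions on Information Theory*, 55(6):2882–2904, 2009.

[13] Frank Nielsen, Paolo Piro, and Michel Barlaud. Bregman vantage point trees for efficient nearest neighbor queries. In *IEEE International Conference on Multimedia & Expo*, 2009.

[14] Tuyen Pham and Hubert Wagner. Fast Kd-trees for the Kullback–Leibler divergence and other decomposable Bregman divergences. In *Algorithms and Data Structures Symposium (WADS)*, 2025. arXiv:2502.13425.

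[15] R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
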